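# Smoothness of the Dead Core of $\Delta u=\lambda u^p$ for Almost Every $\lambda$ in Two and Three Dimensions, and in Every Dimension for $p$ Near One

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the reaction and diffusion problem $\Delta u=\lambda u^p$, $0<p<1$, with positive continuous boundary values on a bounded Lipschitz domain in $R^d$. The domain and the boundary values are fixed, and only the reaction rate $\lambda$ varies. We study the closed set $\Lambda$ of rates for which the boundary of the dead core $\{u=0\}$ has a singular point. For every $p$, we prove that $\Lambda$ has Hausdorff dimension zero if $d=2$, and at most $1/2$ if $d=3$. For arbitrary $d$, we prove that its dimension is at most $3(d+1)/m$ for every positive integer $m$ with $m+1<1/(1-p)$. Hence the free boundary is smooth for almost every $\lambda$ if $d\le3$ or $p>1-1/(3d+5)$. For $\lambda\notin\Lambda$, error bounds for a computed solution give error bounds for the free boundary.

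**Key words** Dead core, non-Lipschitzian reaction, free boundary, generic regularity, error bounds.

**Mathematics Subject Classification** 35R35, 35J61, 65N15, 90C33

## 1 Introduction

Let $\Omega\subset R^d$, $d\ge2$, be a bounded Lipschitz domain, let $g$ be a positive continuous function on $\partial\Omega$, and let $0<p<1$. For every $\lambda>0$ the problem

$$\Delta u=\lambda u^p\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega \tag{1.1}$$

has exactly one nonnegative solution. Since $u^p$ is not Lipschitz continuous at the origin, the solution can vanish on part of $\Omega$. The compact set $\Omega_0=\{u=0\}$ is the *dead core*, and $\Gamma=\partial\Omega_0$ is the *free boundary*. Throughout, $\beta=2/(1-p)$, so that $\beta>2$ and $\beta p=\beta-2$.

**Example 1.1** [1, 3]. Let $d=2$ and $g=1$. Discretization turns (1.1) into a complementarity problem

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0,\qquad F(x)=Mx+\phi(x),$$

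with a non-Lipschitzian diagonal function $\phi$. Alefeld and Chen [1] solve it by a regularized projection method and bound the error of the computed values. To pass from these values to the location of $\Gamma$, one uses that $\Gamma$ is a regular curve away from which $u$ grows at a definite rate. But $\Gamma$ need not be a curve. If $\Omega$ is the unit disc and $\lambda=\beta^2$, then $u=|z|^\beta$ and $\Gamma$ is a single point.

The points of $\Gamma$ are either regular or singular, as defined below, and $\Gamma$ is smooth near regular points [2, 9, 18]. Let $\Lambda$ be the set of all $\lambda$ for which $\Gamma$ has a singular point. We ask how large $\Lambda$ can be when $\Omega$ and $g$ are prescribed and may not be perturbed.

For $p=0$, problem (1.1) becomes the obstacle problem, and this question is the one-parameter form of Schaeffer's conjecture [19]. Monneau [15] proved that the exceptional parameters form a null set if $d=2$. Figalli, Ros-Oton and Serra [11] proved this for $d\le4$, and recent preprints treat $d=5$ [14] and $d=6$ [24]. Franceschini and Zatoń [12] obtained expansions of arbitrary order at singular points. For $-1<p<0$, where singular sets are much smaller, generic regularity in low dimensions is due to Fernández-Real and Yu [10].

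For $0<p<1$, the singular set can be a hypersurface. Its structure for a single solution is studied in [5, 8, 21, 25]. We know of no published bound on $\Lambda$ in this range, even for $d=2$.

In this paper we prove the following estimates, where $\dim$ is Hausdorff dimension:

$$\dim\Lambda\le\frac{d-2}{2}\qquad\text{for all }0<p<1, \tag{1.2}$$

$$\dim\Lambda\le\frac{3(d+1)}{m}\qquad\text{for all positive integers }m\text{ with }m+1<\frac1{1-p}. \tag{1.3}$$

Thus $\Lambda$ is a null set for every $p$ in the physical dimensions $d=2,3$. It is a null set in any dimension if $p>1-1/(3d+5)$. We do not settle the case $d\ge4$, $p\le1-1/(3d+5)$.

In Section 2, we use the concavity of $u^p$ to show that two singular points at distance $r$ belong to rates differing by $O(r^2)$. This needs no classification of the singular blow-ups. In Section 3, we expand the solution at points where two sheets of $\Gamma$ touch. In Section 4, we prove (1.2), following the general strategy of [11, 12]. In Section 5, we prove (1.3) by a different method: we apply Yomdin's reparametrization technique from entropy theory [23] to the successive rescalings of the solution. In Section 6, we give error bounds for $\Gamma$.

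We now fix the notation and collect the known results that we use.

Put $f(s)=\beta(\beta-1)s^p$. A *solution* is a nonnegative $C^2$ function with $\Delta u=f(u)$. Multiplying the solution of (1.1) by $t=(\beta(\beta-1)/\lambda)^{\beta/2}$ gives the solution $u_t$ with boundary values $tg$. We use $t$ in place of $\lambda$, which does not affect dimensions. We write $\|\cdot\|_r$ for the supremum norm on the ball $B_r$ about the origin, $a_\pm=\max(\pm a,0)$, and

$$u_{x,r}(z)=r^{-\beta}u(x+rz).$$

**(F1)** At a free boundary point $x$ one has $cr^\beta\le\sup_{B_r(x)}u\le Cr^\beta$ for small $r$, uniformly for bounded solutions on compact subsets of their domain [2, 17]. Hence the functions $u_{x,r}$ are precompact in $C^2_{loc}$.

**(F2)** The limits of $u_{x,r}$ as $r\to0$, called *blow-ups*, are nonzero solutions on $R^d$, homogeneous of degree $\beta$ [20]. The point $x$ is *regular* if some blow-up is a half-space solution $(z\cdot e)_+^\beta$, $|e|=1$. Otherwise it is *singular*.

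**(F3)** If a solution is sufficiently close to a half-space solution in $B_1$, then all its free boundary points in a fixed smaller ball are regular [2, 9]. Near a regular point, $\Gamma$ is a $C^\infty$ hypersurface with the dead core on one side, and $u$ is comparable to $\operatorname{dist}(\cdot,\Omega_0)^\beta$ [18].

**(F4)** (Yomdin–Gromov lemma [4, 13].) Let $A\subset[-1,1]^N$ have dimension at most $k$ and be described by at most $D$ polynomial equations and inequalities of degree at most $D$. Then $A$ is the union of the images of at most $C(N,D,m)$ maps $(0,1)^k\to A$ of class $C^m$, whose partial derivatives of orders $1,\dots,m$ are bounded by one. In particular, $A$ is covered by $C\epsilon^{-k}$ balls of radius $\epsilon$.

## 2 Comparison estimates

It suffices to consider $t$ in a compact interval $I\subset(0,\infty)$. Constants may depend on $I,\Omega,g,p,d$, and are chosen to be valid on a slightly larger interval. For $s>t$, the comparison principle gives

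$$(s/t)\,u_t\le u_s\le u_t+(s-t)\max g. \tag{2.1}$$

All dead cores therefore lie in one compact set. Choose an open set $\Omega'$ and $r_0>0$ such that $\Omega'$ contains the $2r_0$-neighbourhood of this set, and the $2r_0$-neighbourhood of $\Omega'$ is relatively compact in $\Omega$. On the latter neighbourhood the $u_t$ are uniformly bounded in $C^2$. By (2.1),

$$u_s-u_t\ge c(s-t)\quad\text{within distance }r_0\text{ of }\partial\Omega'. \tag{2.2}$$

Comparing $u_s$ with translates of $u_t$ in $\Omega'$, we obtain, with a smaller $c$,

$$u_s(z)\ge u_t(z+\xi)\qquad\text{for }z\in\Omega',\ |\xi|\le c(s-t). \tag{2.3}$$

For a positive function $W$ put $L_W=\Delta-f'(W)$. This operator satisfies the maximum principle. We have

$$L_W|z-y|^\beta\le C_1f(W),\qquad C_1=C_1(d,p). \tag{2.4}$$

Indeed, the left side equals $\beta(\beta+d-2)|z-y|^{\beta-2}-f'(W)|z-y|^\beta$. It is positive only where $|z-y|^2\le CW^{1-p}$, and there $|z-y|^{\beta-2}\le CW^p$. Set $\kappa=(1-p)/C_1$.

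The first lemma is a version of Caffarelli's directional monotonicity argument [7].

**Lemma 2.1** *Let $u$ be a solution near the closure of $B_{2r}(x)$. Suppose that for some $e\in R^d$ and $\delta>0$,*

$$\partial_eu\ge\delta\left(u-\tfrac12\kappa r^\beta\right)\quad\text{in }B_{2r}(x). \tag{2.5}$$

*Then $\partial_{e'}u\ge0$ in $B_r(x)$ for all $e'$ near $e$. If $u(x)=0$, then $u$ vanishes on a truncated open cone with vertex $x$.*

**Proof:** For $e'$ near $e$ we have $\partial_{e'}u\ge\delta(u-\kappa r^\beta)$ in $B_{2r}(x)$. Let $y\in B_r(x)$ with $u(y)>0$, and put

$$w=\delta(u-\kappa|z-y|^\beta)-\partial_{e'}u.$$

In $\{u>0\}$ we have $L_uu=(1-p)f(u)$ and $L_u\partial_{e'}u=0$, so $L_uw\ge0$ by (2.4). Moreover, $w\le0$ on the boundary of $B_r(y)\cap\{u>0\}$. Hence $w(y)\le0$, which gives $\partial_{e'}u(y)\ge0$. On $\{u=0\}$ the gradient vanishes. Finally, if $u(x)=0$, then $u(x-\mu e')=0$ for small $\mu>0$. ∎

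The alternative in the next lemma is essentially known [5, 21]. We include a short proof.

**Lemma 2.2** *Let $u_0$ be a nonzero solution on $R^d$, homogeneous of degree $\beta$. Then either $u_0$ is a half-space solution, or $Z=\{u_0=0\}$ is a proper subspace and $u_0$ is invariant under translations in $Z$. In the second case, if $\dim Z=d-1$, then $u_0=|z\cdot n|^\beta$ with $|n|=1$.*

**Proof:** We first show that $u_0$ is convex. Write $L=L_{u_0}$. At points of the unit sphere where $u_0>0$, we have $|\nabla u_0|\ge\beta u_0$, and therefore

$$Lu_0^p=-p(1-p)u_0^{p-2}|\nabla u_0|^2\le-p(1-p)\beta^2u_0^p,$$

$$L|z|^{\beta-2}=(\beta-2)(\beta+d-4)-f'(u_0).$$

The last expression is negative where $u_0$ is small. Hence, for small $\epsilon>0$, the function $\Theta=u_0^p+\epsilon|z|^{\beta-2}$ satisfies $L\Theta<0$ in $\{u_0>0\}$.

The function $w=-\partial_{ee}u_0$ has the same homogeneity as $\Theta$ and satisfies $Lw=-f''(u_0)(\partial_eu_0)^2\ge0$. It vanishes on $Z$, where the Hessian is positive semidefinite with trace zero. If the maximum $\mu$ of $w/\Theta$ were positive, then $w-\mu\Theta$ would attain its maximum $0$ at a point of $\{u_0>0\}$. This contradicts $L(w-\mu\Theta)>0$. Thus $u_0$ is convex.

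By convexity, $-Z=\{e:\partial_eu_0\ge0\text{ on }R^d\}$. If $Z$ contains a hyperplane, then $u_0$ depends on one variable and equals $(z\cdot n)_+^\beta$ or $|z\cdot n|^\beta$.

Otherwise $\{u_0>0\}$ is connected. Let $e\in-Z$ and $\partial_eu_0\not\equiv0$. By the strong maximum principle, $\partial_eu_0>0$ in $\{u_0>0\}$. So (2.5) holds with $x=0$, $r=1$ and small $\delta$. By Lemma 2.1 and homogeneity, $e$ is an interior point of $-Z$. Consequently $\partial Z$ lies in the subspace $\{e:\partial_eu_0\equiv0\}$, which has dimension at most $d-2$. Such a subspace does not separate $R^d$. Hence $Z$ has empty interior and coincides with this subspace. ∎

It follows that a solution never vanishes on a truncated open cone whose vertex is a singular point. In particular, **(2.5) never holds at a singular point $x$**.

Let $\Sigma_t$ be the set of singular points of $u_t$, and let $\Sigma=\bigcup_{t\in I}\Sigma_t$.

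**Lemma 2.3** *If $s,t\in I$, $x\in\Sigma_t$ and $u_s(y)=0$, then $s-t\le C|x-y|^2$.*

**Proof:** Suppose that $\tau=s-t>0$ and that $\eta=y-x$ satisfies $|\eta|^2\le c_1\tau$, where $c_1$ is small. For $|\xi|\le c_1\tau$ and $0<\mu<1$, define

$$W(z)=(1-\mu)\,u_t\big(z-\mu(\eta+\xi)\big)+\mu\,u_s\big(z+(1-\mu)\eta-\mu\xi\big).$$

Since $f$ is concave, $\Delta W\le f(W)$ in $\Omega'$. The weighted mean of the two shifts is $-\mu\xi$. Taylor's formula for $u_t$, together with (2.2), therefore gives

$$W-u_t\ge\mu\left(c\tau-C|\xi|-C|\eta|^2\right)\ge0\quad\text{on }\partial\Omega'.$$

Hence $W\ge u_t$ in $\Omega'$. At $z=x+\mu(\eta+\xi)$ we have $W(z)=(1-\mu)u_t(x)+\mu u_s(y)=0$. Thus $u_t$ vanishes on a truncated open cone with vertex $x$, which is impossible. ∎

In particular, each $x\in\Sigma$ lies in exactly one $\Sigma_t$. We denote this $t$ by $T(x)$. Then

$$|T(x)-T(y)|\le C|x-y|^2,\qquad x,y\in\Sigma. \tag{2.6}$$

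Our task is to estimate $\dim T(\Sigma)$.

The set $\Lambda$ is closed in $(0,\infty)$. To see this, let $x_i\in\Sigma_{t_i}$ and $(x_i,t_i)\to(x,t)$. By (2.1) and (F1), $x$ is a free boundary point of $u_t$. If it were regular, then (F3) would make $x_i$ regular for large $i$.

## 3 Expansions at two-plane points

A singular point is a *two-plane point* if some blow-up is a rotation of $u_*=|z_d|^\beta$. Uniqueness of the blow-up at such points is proved in [8], and a quadratic expansion is given in [25]. We need expansions of arbitrary order, and we prove all that we use.

The linearization at $u_*$ is

$$\Delta w=(\beta-1)(\beta-2)z_d^{-2}w\qquad(z_d\ne0). \tag{3.1}$$

Define

$$\mathcal Ah=z_d\Delta h+2(\beta-1)\partial_dh,$$

and let $\mathcal H_j$ be the space of homogeneous polynomials of degree $j$ with $\mathcal Ah=0$. For $h=\sum_k z_d^kh_k(z_1,\dots,z_{d-1})$, the coefficient of $z_d^{k-1}$ in $\mathcal Ah$ is $k(k+2\beta-3)h_k+\Delta h_{k-2}$. Hence $\mathcal A$ maps the homogeneous polynomials of degree $j$ onto those of degree $j-1$. Also, every $h\in\mathcal H_j$ is even in $z_d$ and is determined by its restriction to $z_d=0$.

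A *mode of degree $j$* is a function

$$(z_d)_+^{\beta-1}h^++(z_d)_-^{\beta-1}h^-,\qquad h^\pm\in\mathcal H_j.$$

It solves (3.1) and is homogeneous of degree $\beta-1+j$.

**Lemma 3.1** *Let $w$ solve (3.1) in $B_1$, with $|w|\le1$. For every $m\ge0$ there are modes $W_j$ of degree $j$ such that $\|W_j\|_1\le C(m)$ and*

$$|w-W_0-\dots-W_m|\le C(m)|z|^{\beta+m}\quad\text{in }B_{1/2}\setminus\{z_d=0\}.$$

**Proof:** By [18, Theorem 1.2], applied to a half-space, $h=w/|z_d|^{\beta-1}$ is smooth up to $z_d=0$ from each side, with bounded derivatives in $B_{1/2}$. It satisfies $\mathcal Ah=0$. Take its Taylor polynomials at the origin. ∎

**Lemma 3.2** *Let $u_i$ be solutions converging uniformly to $u_*$ in $B_1$. Let $\|w_i\|_1\le1$, where $w_i$ has one of the following forms:*

*(a) $w_i=\partial_{e_i}u_i$ with $e_i\in R^d$;*

*(b) $w_i=(u_i-P_i)/N_i$, where $0<N_i\to0$, $P_i\in C^2$, and for some $\tilde P_i\ge0$,*

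$$\Delta P_i=f(\tilde P_i)+o(N_i),\qquad\tilde P_i=P_i+o(N_i)\quad\text{uniformly.}$$

*Then a subsequence converges locally uniformly in $B_1$ to a continuous function that solves (3.1) and vanishes on $z_d=0$.*

**Proof:** Away from $z_d=0$, interior estimates give compactness and the limit equation. It remains to show that $w_i$ is uniformly small near this plane.

The difference quotient of $f$ at two points is at least the value of $f'$ at the larger point. Hence in both cases there are $\epsilon_i\to0$ such that, with $\varrho=(z_d^2+\epsilon_i^2)^{1/2}$,

$$\Delta|w_i|\ge c\varrho^{-2}|w_i|-\epsilon_i\qquad\text{wherever }|w_i|>\epsilon_i.$$

Fix $0<a\le\min(1,c/2)$. Since $\Delta\varrho^a\le a\varrho^{a-2}$, the function $\Theta=K\varrho^a+|z-y|^2$ satisfies $\Delta\Theta\le c\varrho^{-2}\Theta-1$ for large $K$. If $B_\nu(y)\subset B_1$, the maximum principle gives $|w_i|\le\nu^{-2}\Theta+\epsilon_i$ in $B_\nu(y)$. Thus $|w_i(y)|\le\nu^{-2}K\varrho(y)^a+\epsilon_i$. ∎

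**Lemma 3.3** *Let $0$ be a two-plane point of a solution $u$. Then, after a rotation, $u=u_*+O(|z|^{\beta+1/2})$.*

**Proof:** *Step 1.* We claim that there are $\theta,\epsilon\in(0,1/2)$ with the following property. Let $U$ be a solution in $B_2$ with a singular point at $0$ and $\|U-u_*\|_2\le\epsilon$. Then for every $e\in R^d$ there is a number $a$ such that

$$|a|\le C\|\partial_eU\|_1,\qquad\|\partial_{e-ae_d}U\|_\theta\le\theta^{\beta-1/4}\|\partial_eU\|_1. \tag{3.2}$$

Consider sequences $U_i\to u_*$ and $e^i$ with $\|\partial_{e^i}U_i\|_1=1$. By Lemmas 3.1 and 3.2, there is a bounded number $a$ such that, along a subsequence,

$$\partial_{e^i-ae_d}U_i\to b|z_d|^{\beta-1}+O(|z|^\beta).$$

Suppose $b\ne0$. After changing signs we may assume $b>0$. For small $r$ and $\delta=b/(2r)$, the limit is at least $\delta(u_*-\kappa r^\beta/4)$ in $B_{2r}$. Then $U_i$ satisfies (2.5) at the origin for large $i$, which is impossible. So $b=0$, and the limit is bounded by $C\theta^\beta$ in $B_\theta$. Choosing $\theta$ with $C\theta^{1/4}\le1/2$ proves the claim by contradiction.

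*Step 2.* The blow-ups of $u$ at $0$ form a compact connected set, and each has a singular point at $0$. Let $u_0$ be one that is $\epsilon$-close to $u_*$. For $l<d$, choose $e\in e_l+Re_d$ minimizing $\|\partial_eu_0\|_1$. By (3.2) and homogeneity, the minimum is at most $\theta^{3/4}$ times itself, so it is zero. Hence $u_0$ is a rotation of $u_*$. The rotations of $u_*$ are thus open and closed in the set of blow-ups, and so they exhaust it.

Consequently (3.2) applies, in suitable coordinates, to $u_{0,r}$ for all small $r$. Take $r_k=\theta^kr_1$ with $r_1$ small. Starting from a vector $e^0$, we obtain vectors $e^k$ such that $N_k=r_k^{1-\beta}\|\partial_{e^k}u\|_{r_k}$ satisfies

$$N_{k+1}\le\theta^{3/4}N_k,\qquad|e^{k+1}-e^k|\le CN_k.$$

The limit $e$ satisfies $|e-e^0|\le CN_0$ and $|\partial_eu|\le C|z|^{\beta-1/4}$. Let $e^0$ run through an orthonormal basis of the zero plane of a blow-up close to $u_{0,r_1}$. Then $N_0$ is small, so the $d-1$ limits are independent. After a rotation,

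$$|\partial_lu|\le C|z|^{\beta-1/4}\qquad(l<d), \tag{3.3}$$

and $u_*$ is the only blow-up.

*Step 3.* In $B_{s/2}(se_d)$ we have $f'(u)\le Cs^{-2}$. Interior estimates for $\partial_lu$ and (3.3) show that $\varphi(s)=u(se_d)$ satisfies

$$\varphi''=f(\varphi)+O(s^{\beta-5/4}),\qquad\varphi=s^\beta(1+o(1)),\qquad\varphi'=\beta s^{\beta-1}(1+o(1)).$$

Multiplying by $\varphi'$ and integrating gives $\varphi'^2=\beta^2\varphi^{1+p}+O(s^{2\beta-5/4})$. Thus $(\varphi^{1/\beta})'=1+O(s^{3/4})$, and $\varphi=s^\beta+O(s^{\beta+3/4})$. The same holds on the negative axis. Together with (3.3), this proves the lemma. ∎

To continue the expansion, put

$$E(v)=v\Delta v+(\beta-1)(|\nabla v|^2-1),$$

so that

$$\Delta(v_+^\beta)=f(v_+^\beta)+\beta v_+^{\beta-2}E(v). \tag{3.4}$$

A polynomial $v=z_d+O(|z|^2)$ is *$m$-admissible* if it has degree at most $m$ and $E(v)=O(|z|^m)$. Adding a homogeneous polynomial $q$ of degree $m\ge2$ changes $E(v)$ by $\mathcal Aq+O(|z|^m)$. So an $(m-1)$-admissible polynomial extends to an $m$-admissible one, and the extension can be changed by any element of $\mathcal H_m$.

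We say that $u$ has an *expansion of order $m$* at $0$ if, in suitable coordinates, there are an $m$-admissible $v$ and $h\in\mathcal H_m$ such that

$$u=P+O(|z|^{\beta+m-1/2}),\qquad P=(v^+)_+^\beta+(v^-)_+^\beta,\qquad v^\pm=\pm v+h. \tag{3.5}$$

The polynomial $h$ describes the gap or overlap of the two sheets. Lemma 3.3 gives an expansion of order $1$ with $h=0$.

**Lemma 3.4** *Let $m\ge2$. If $u$ has an expansion of order $m-1$ with $h=0$, then it has an expansion of order $m$.*

**Proof:** Extend the given polynomial to an $m$-admissible $v_0$. For $q=(q^+,q^-)\in\mathcal H_m^2$ put

$$P_q=(v_0+q^+)_+^\beta+(-v_0+q^-)_+^\beta.$$

This has the form required in (3.5), and for every $q$,

$$u-P_q=O(|z|^{\beta+m-3/2}). \tag{3.6}$$

Let $\epsilon>0$ be small. After rescaling we may assume that the nonlinear coefficients of $v_0$ are at most $\epsilon$, that $\|u-P_0\|_1\le\epsilon$, and that $\|u_{0,\rho}-u_*\|_1\le\epsilon$ for all $\rho\le1$. We consider only $|q|\le K\epsilon$, where $K$ is fixed below, before $\epsilon$ is chosen.

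The terms of degree at least $m$ in $E(\pm v_0+q^\pm)$ are quadratic in the small coefficients. By (3.4),

$$\Delta P_q=f(\tilde P_q)+O(\epsilon^2|z|^{\beta+m-2}),$$

where $f(\tilde P_q)$ is defined as the sum of the values of $f$ at the two summands of $P_q$. We have $\tilde P_q=P_q$ unless both $\pm v_0+q^\pm$ are positive, in which case both are at most $q^++q^-$. Since $m\beta\ge\beta+m$,

$$|\tilde P_q-P_q|\le C\epsilon^\beta|z|^{m\beta}\le C\epsilon^2|z|^{\beta+m}.$$

Put $\sigma=\beta+m-1/2$ and

$$N_q(\rho)=\max(\|u-P_q\|_\rho,\ \epsilon\rho^\sigma),\qquad w=\frac{(u-P_q)(\rho\,\cdot)}{N_q(\rho)}.$$

The two error estimates show that Lemma 3.2(b) applies to these functions as $\epsilon\to0$, for arbitrary $\rho\le1$ and $|q|\le K\epsilon$.

*Step 1.* Let $\sigma_1=\beta+m-7/4$. We show that, for a fixed small $\theta_1$ and all small $\epsilon$,

$$N_q(\theta_1\rho)\le\theta_1^{\sigma_1}N_q(\rho)\qquad(\rho\le1). \tag{3.7}$$

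If (3.7) fails, then $\|w\|_{\theta_1}\ge\theta_1^{\sigma_1}$. By Lemma 3.1, a limit $w$ of such functions equals $W+O(|z|^{\beta+m-1})$, where $W$ is a sum of modes of degree less than $m$. These modes span a finite-dimensional space and have homogeneity at most $\beta+m-2$. Thus

$$\|W\|_{\theta_1^2}\ge c\,\theta_1^{\beta+m-2}\|W\|_{\theta_1}.$$

As $\beta+m-2<\sigma_1<\beta+m-1$, it follows for small $\theta_1$ that $\|w\|_{\theta_1^2}\ge2\theta_1^{\sigma_1}\|w\|_{\theta_1}$. Hence, for small $\epsilon$, failure of (3.7) at $\rho$ implies failure at $\theta_1\rho$, and then at every $\theta_1^k\rho$. This contradicts (3.6).

*Step 2.* By (3.7), every limit $w$ is $O(|z|^{\sigma_1})$, so it contains no mode of degree less than $m$. Therefore

$$w=\beta(z_d)_+^{\beta-1}h^++\beta(z_d)_-^{\beta-1}h^-+O(|z|^{\beta+m}),\qquad h^\pm\in\mathcal H_m,$$

with bounds independent of $K$.

Suppose that $\|u-P_q\|_\rho\le\epsilon\rho^\sigma$. Replacing $q^\pm$ by $q^\pm+\epsilon\rho^{1/2}h^\pm$ removes the displayed mode in the limit. By contradiction we obtain $\theta$ and $C_2$, independent of $K$, such that for small $\epsilon$ some $q'$ satisfies

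$$|q'-q|\le C_2\epsilon\rho^{1/2},\qquad\|u-P_{q'}\|_{\theta\rho}\le\epsilon(\theta\rho)^\sigma.$$

Take $K=C_2/(1-\theta^{1/2})$ and iterate from $q=0$, $\rho=1$. The pairs converge, and the limit satisfies (3.5). ∎

Every two-plane point is therefore of one of two types. It has *finite order* $m\ge2$ if it has an expansion of order $m$ with $h\ne0$. It has *infinite order* if it has expansions of all orders with $h=0$.

## 4 Exceptional rates in two and three dimensions

A set $A\subset\Sigma$ is *$m$-uniform* if there is a constant $K$ such that, for each $x\in A$, the solution $u_{T(x)}$ has an expansion of order $m$ at $x$ with coefficients at most $K$ and error at most $K|z-x|^{\beta+m-1/2}$ in $B_{1/K}(x)$. We denote the normal of this expansion by $n_x$ and its polynomial $h$ by $h_x$. The points that have an expansion of order $m$ form a countable union of $m$-uniform sets.

**Lemma 4.1** *Let $A$ be $m$-uniform, $m\ge2$, and let $x\in A$. Let $y_i\in A\setminus\{x\}$, $y_i\to x$, and $T(y_i)\ge T(x)$. Put $r_i=|y_i-x|$ and $\zeta_i=(y_i-x)/r_i$. Then*

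$$\zeta_i\cdot n_x\to0,\qquad h_x(\zeta_i)\to0,\qquad T(y_i)-T(x)=o(r_i^m).$$

**Proof:** Take $x=0$ and $n_x=e_d$, and write $u=u_{T(x)}$, $u_i=u_{T(y_i)}$. Since $u\le u_i$, we have $u(y_i)=0$. Hence $\zeta_i\cdot e_d\to0$.

Let $v^\pm$ and $v_i^\pm$ be the polynomials of the expansions at $0$ and $y_i$. By (2.1) and (2.6), $u_i\to u$ uniformly. Any limit of the expansions at $y_i$ is then an expansion of $u$ at $0$. So we can label the sheets in such a way that $n_{y_i}\to e_d$. The polynomials

$$D_i^\pm(z)=r_i^{-1}(v_i^\pm-v^\pm)(r_iz)$$

have degree at most $m$ and tend to zero. Let $N_i=\max_\pm\|D_i^\pm\|_1$. We claim that

$$N_i\le r_i^{m-3/4}\quad\text{for large }i. \tag{4.1}$$

Otherwise, along a subsequence, $N_i>r_i^{m-3/4}$ and $D_i^\pm/N_i\to D^\pm$, where the limits are not both zero. The errors in (3.5) are negligible, and

$$0\le\frac{(u_i-u)(r_iz)}{r_i^\beta N_i}\to\beta(z_d)_+^{\beta-1}D^++\beta(z_d)_-^{\beta-1}D^-\qquad\text{for all }z\in R^d.$$

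On compact sets, $E(v_i^\pm)(r_iz)$ and $E(v^\pm)(r_iz)$ are $O(r_i^m)=o(N_i)$. Subtracting them gives $\mathcal AD^\pm=0$. Hence $D^\pm$ are even in $z_d$, and so they are nonnegative on all of $R^d$.

For $h\in\mathcal H_j$, integration of $\operatorname{div}(|z_d|^{2\beta-2}\nabla h)=0$ over $B_1$ gives

$$j\int_{\partial B_1}|z_d|^{2\beta-2}h=0.$$

Applied to the leading homogeneous parts, which are nonnegative, this shows that $D^\pm$ are constants. Their sum $a$ is positive.

On the other hand,

$$G_i(z):=D_i^+(z)+D_i^-(z)=2r_i^{m-1}\big(h_{y_i}(z-\zeta_i)-h_x(z)\big). \tag{4.2}$$

The polynomial $h_{y_i}$ vanishes at the origin together with its gradient, and $h_x$ is homogeneous of degree $m$. Euler's identity gives $mG_i(\zeta_i)=\zeta_i\cdot\nabla G_i(\zeta_i)$. Dividing by $N_i$ and passing to the limit, we find $ma=0$. This contradiction proves (4.1).

Now (4.1) and (4.2) give $h_x(\zeta_i)=O(r_i^{1/4})$. Let $\tau_i=T(y_i)-T(x)$, which is $O(r_i^2)$ by (2.6). We have $\partial_du(se_d)\ge cs^{\beta-1}$ for small $s>0$. By (2.3), (3.5) and (4.1),

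$$c\,r_i^{\beta-1}\tau_i\le(u_i-u)(r_ie_d)\le Cr_i^{\beta+m-3/4}.$$

Thus $\tau_i=O(r_i^{m+1/4})$. ∎

The following covering argument is a variant of [11, Proposition 7.3].

**Lemma 4.2** *Let $A\subset\Sigma$ and $C_*\geq 1$. Suppose that for every $x\in A$, every $\epsilon\in(0,1)$ and all sufficiently small $r$, the set $\{y\in A\cap B_r(x):T(y)\ge T(x)\}$ is covered by $C_*\epsilon^{2-d}$ balls of radius $\epsilon r$. Then $\dim A\le d-2$.*

**Proof:** Fix $\epsilon<1/3$ and put $N=C_*\epsilon^{2-d}$. Split $A$ into countably many sets, on each of which the hypothesis holds for all $r$ below a common threshold. Let $A'$ be a subset of one of them, of diameter less than such an $r$.

Choose $x_i\in A'$ with $T(x_i)$ decreasing to $\inf_{A'}T$, using a minimizer if there is one. The sets $\{y\in A':T(y)\ge T(x_i)\}$ increase to $A'$. Passing to limits of the centres, we cover $A'$ by $N$ closed balls of radius $\epsilon r$. By iteration, $A'$ is covered by $N^j$ sets of diameter less than $(3\epsilon)^jr$. Hence $\dim A\le\log N/\log(1/(3\epsilon))$. Let $\epsilon\to0$. ∎

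**Theorem 4.1** *Let $\Omega\subset R^d$ be a bounded Lipschitz domain, $g$ positive and continuous, and $0<p<1$. Then $\dim\Lambda\le(d-2)/2$. In particular, the free boundary of (1.1) is smooth for all $\lambda$ outside a closed set of dimension zero if $d=2$, and of dimension at most $1/2$ if $d=3$.*

**Proof:** We divide $\Sigma$ into three parts.

First let $x$ be a singular point that is not a two-plane point. By Lemma 2.2, the zero set of every blow-up is a subspace of dimension at most $d-2$. By compactness, for small $r$ the zeros of $u_{T(x)}$ in $B_r(x)$ lie within $\epsilon r$ of a $(d-2)$-plane. Every $y\in\Sigma$ with $T(y)\ge T(x)$ is such a zero. By Lemma 4.2, these points $x$ form a set of dimension at most $d-2$.

Next let $A$ be an $m$-uniform set with $h_x\ne0$ for all $x\in A$. The restriction of $h_x$ to $n_x^\perp$ is not zero, so

$$Z_x=\{z:z\cdot n_x=0,\ h_x(z)=0\}$$

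is an algebraic cone of dimension at most $d-2$. By Lemma 4.1, for small $r$ the points $y\in A\cap B_r(x)$ with $T(y)\ge T(x)$ lie within $\epsilon r$ of $x+Z_x$. By (F4) and Lemma 4.2, $\dim A\le d-2$. Hence the points of finite order form a set of dimension at most $d-2$.

By (2.6), the image of these two parts under $T$ has dimension at most $(d-2)/2$.

Finally, consider the points of infinite order. For each $m\geq 2$ they form a countable union of $m$-uniform sets. By Lemma 4.1, each of these splits into countably many sets on which $|T(x)-T(y)|\le|x-y|^m$; for a given pair, the lemma is used at the point with the smaller value of $T$. The image under $T$ therefore has dimension at most $d/m$ for every $m$, so its dimension is zero.

Exhausting $(0,\infty)$ by compact intervals $I$ proves the estimate. Smoothness for $\lambda\notin\Lambda$ is (F3). ∎

## 5 Exceptional rates in higher dimensions

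The argument of this section does not use Sections 3 and 4. It rests on the fact that $u_t$ has many derivatives with respect to $t$ when $p$ is close to one.

Let $m$ be a positive integer with $(m+1)(1-p)<1$. Fix $\gamma$ with $1-p<\gamma<1/(m+1)$, and put $a_j=1-j\gamma$. Then $0<a_j<p$ for $1\le j\le m+1$. If $W>0$ and $\Delta W\le f(W)$, direct differentiation gives

$$L_WW^{a_j}\le-cW^{a_j+p-1}. \tag{5.1}$$

Suppose that $W$ depends on parameters and satisfies $\Delta W=f(W)+\text{const}$. A derivative $w$ of order $j$, in the variables or the parameters, satisfies

$$L_Ww=\sum\text{const}\cdot f^{(k)}(W)\,w_1\cdots w_k,$$

where $k\ge2$ and the $w_l$ are derivatives whose orders add up to $j$. Consequently, if every derivative of order $1\le i<j$ is bounded by $C\epsilon W^{a_i}$, where $\epsilon\le1$, then

$$|L_Ww|\le C\epsilon^2W^{a_j+p-1}. \tag{5.2}$$

**Lemma 5.1** *The function $(z,t)\mapsto u_t(z)$ is of class $C^m$ for $z\in\Omega'$ and $t$ near $I$. Its derivatives of order at most $m$ vanish where $u_t(z)=0$. Moreover,*

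$$\partial_tu_t\ge c|\nabla u_t|\quad\text{in }\Omega'. \tag{5.3}$$

**Proof:** For $\delta>0$, let $u^\delta\ge0$ solve the regularized problem

$$\Delta u^\delta=f(u^\delta+\delta)-f(\delta),\qquad u^\delta=tg\ \text{ on }\partial\Omega.$$

By comparison, $u_t\le u^\delta\le u_t+Cf(\delta)$. By the implicit function theorem in $C(\overline\Omega)$ and interior regularity, $u^\delta$ is smooth in $(z,t)$.

Put $W=u^\delta+\delta$. On $\partial\Omega$, the $t$-derivatives of $W$ are bounded and $W\ge c$. Induction on $j$, using (5.1), (5.2) and the maximum principle, gives $|\partial_t^jW|\le CW^{a_j}$ in $\Omega$ for $1\le j\le m+1$.

Near $\partial\Omega'$ we have $W\ge c$, so interior estimates bound all mixed derivatives of order at most $m+1$ there. The same induction in $\Omega'$ bounds every derivative of order $j\le m+1$ by $CW^{a_j}$. The constants do not depend on $\delta$. Letting $\delta\to0$ proves the first two statements. Inequality (5.3) follows from (2.3). ∎

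By interior estimates, the differentiated equations also hold for $u_t$ in $\{u_t>0\}$.

**Lemma 5.2** *Let $U_s=(u_{t(s)})_{x(s),\rho}$, where $(x(s),t(s))$ is of class $C^m$ and $B_{2\rho}(x(s))\subset\Omega'$. Suppose that $U_s\le K_0$ in $B_1$, and that all $s$-derivatives of $U_s$ of orders $1,\dots,m$ are bounded by $\epsilon\le1$ in $B_1$. Then each of these derivatives $w$ satisfies*

$$|w|\le C(\epsilon U_s^{1-\gamma}+\epsilon^2)\quad\text{in }B_{1/2},$$

*where $C$ depends only on $K_0,d,p,m,\gamma$.*

**Proof:** Write $U=U_s$. We show by induction on the order $j$ that

$$|w|\le C(\epsilon U^{a_1}+\epsilon^2U^{a_j})\quad\text{in }B_{1-j/(2m)}. \tag{5.4}$$

Since $U\le K_0$, this implies $|w|\le C\epsilon U^{a_j}$. So (5.2) is available at each step in the preceding ball.

Let $y\in B_{1-j/(2m)}$. By (2.4) and (5.1), for large $K$ we have $L_U(KU^{a_1}+|z-y|^\beta)\le0$. For large $C$, the function

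$$C\epsilon(KU^{a_1}+|z-y|^\beta)+C\epsilon^2U^{a_j}$$

is therefore a supersolution of the equations for $\pm w$ in $B_{1/(2m)}(y)\cap\{U>0\}$. It dominates $|w|$ on the boundary, since $w=0$ where $U=0$. Evaluating at $y$ gives (5.4). ∎

**Theorem 5.1** *Let $\Omega\subset R^d$ be a bounded Lipschitz domain, $g$ positive and continuous, and $0<p<1$. If $m$ is a positive integer and $m+1<1/(1-p)$, then*

$$\dim\Lambda\le\frac{3(d+1)}m.$$

*In particular, if $p>1-1/(3d+5)$, the free boundary of (1.1) is smooth for all $\lambda$ outside a closed set of dimension less than one.*

**Proof:** Put $k=d+1$ and $Q=(0,1)^k$. Let $\theta>0$ be small, and set $\epsilon=\theta^\beta$ and $\epsilon'=\epsilon/\log(1/\theta)$. Constants $C$ below are independent of $\theta$ and of the level $j$.

For small $\rho_0>0$, let $\mathcal S$ be the set of pairs $(x,t)$, $t\in I$, $x\in\Sigma_t$, such that $U=(u_t)_{x,r}$ satisfies

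$$\|z\cdot\nabla U-\beta U\|_1\le\epsilon'\qquad\text{for all }r\le\rho_0. \tag{5.5}$$

By (F2), countably many such sets contain all singular pairs. It suffices to estimate the projection of one set $\mathcal S$ onto the $t$-axis.

Put $\rho_j=\theta^j\rho_0$ and $\Phi_j(x,t)=(u_t)_{x,\rho_j}$. By Lemma 5.1, $\Phi_j$ is a $C^m$ map into $C(\overline B_1)$. The function in (5.5) is the derivative of $U$ with respect to $\log r$. Hence

$$\|\Phi_{j+1}-\Phi_j\|_1\le\epsilon\quad\text{on }\mathcal S. \tag{5.6}$$

A *chart of level $j$* is a $C^m$ map $\sigma$ from $Q$ into a small neighbourhood of $\mathcal S$ with three properties:

- its image meets $\mathcal S$;
- its derivatives of orders $1,\dots,m$ are bounded by $1$;
- the derivatives of $\Phi_j\circ\sigma$ of these orders are bounded by $\epsilon$.

Finitely many affine charts of level $0$ cover $\mathcal S$.

*Step 1. The part of $\mathcal S$ in a chart of level $j$ is covered by at most $C\theta^{-k\beta\gamma/m}$ charts of level $j+1$.*

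Let $U_s=\Phi_j(\sigma(s))$, and choose $s_0$ with $\sigma(s_0)\in\mathcal S$. Then $\|U_s-U_{s_0}\|_1\le k\epsilon$ on $Q$. By (F1), $U_s\le C$ in $B_1$ and $U_s\le C\theta^\beta$ in $B_\theta$. By Lemma 5.2, the derivatives of order $m$ of

$$\Psi(s)=\Phi_{j+1}(\sigma(s))=\theta^{-\beta}U_s(\theta\,\cdot)$$

are bounded by $C\epsilon\theta^{-\beta\gamma}$.

Cover $Q$ by $C\theta^{-k\beta\gamma/m}$ subcubes of side $\theta^{\beta\gamma/m}$, and rescale each to $Q$. On each of them $\Psi=\Pi+\mathcal R$. Here $\Pi$ is a Taylor polynomial of degree $m-1$ with coefficients in $C(\overline B_1)$, and $\mathcal R$ and its derivatives up to order $m$ are bounded by $C\epsilon$. If $\sigma(s)\in\mathcal S$, then (5.6) gives

$$\|\Pi(s)-U_{s_0}\|_1\le C_3\epsilon$$

with a constant $C_3$ independent of $\theta$ and $j$.

The polynomial $\Pi-U_{s_0}$ takes values in a subspace of dimension at most $N(m,d)$. In an Auerbach basis of this subspace, its coordinates $\pi=(\pi_l)$ are real polynomials with

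$$\max_l|\pi_l|\le\|\Pi-U_{s_0}\|_1\le\sum_l|\pi_l|.$$

Apply (F4) to

$$\{(s,\ \pi(s)/(C_3\epsilon)):\ s\in Q,\ \max_l|\pi_l(s)|\le C_3\epsilon\}.$$

We obtain at most $C$ maps $\tau:Q\to Q$ whose images contain every $s$ with $\sigma(s)\in\mathcal S$. The derivatives of $\tau$ are bounded by $1$, and those of $\Pi\circ\tau$ by $C\epsilon$. By the chain rule, the derivatives of $\sigma\circ\tau$ are bounded by $C$, and those of $\Psi\circ\tau$ by $C\epsilon$. A further subdivision into $C$ cubes restores the bounds $1$ and $\epsilon$. We discard the charts that miss $\mathcal S$. This proves Step 1.

*Step 2. Let $\sigma=(x(s),t(s))$ be a chart of level $j$, and put $\rho=\rho_j$. Then $|\nabla t(s)|\le C\rho$ whenever $\sigma(s)\in\mathcal S$.*

Let a dot denote differentiation in a positive or negative coordinate direction, chosen so that $\dot t>0$. Put $U=\Phi_j(\sigma(s))$ and $e=-\dot x/\rho$. The bound on the derivative of $\Phi_j\circ\sigma$ reads

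$$\left|\rho^{-\beta}\,\dot t\,(\partial_tu_t)(x+\rho z)-\partial_eU(z)\right|\le\epsilon\le1\quad\text{in }B_1.$$

By (5.3) and (5.5),

$$\partial_eU\ge\frac{c\dot t}{\rho}|\nabla U|-1\ge\delta\left(U-\frac{\epsilon'}\beta-\frac1\delta\right)\quad\text{in }B_1,\qquad\delta=\frac{c\beta\dot t}\rho.$$

For small $\theta$ we have $\epsilon'\le\kappa2^{-\beta-2}$. If $\delta\ge2^{\beta+2}/\kappa$, then $U$ satisfies (2.5) with $r=1/2$ at its singular point $0$. This is impossible, so $\dot t\le C\rho$.

*Step 3. The values $t(s)$ with $\sigma(s)\in\mathcal S$ are covered by $C\rho^{-k/m}$ intervals of length $\rho$.*

This is Yomdin's quantitative Sard theorem [22], whose proof we recall. Cover $Q$ by $C\rho^{-k/m}$ subcubes of side $\rho^{1/m}$, and rescale each to $Q$. There $t(s)$ differs from a polynomial $\pi$ of degree $m-1$ by at most $C\rho$ in $C^1$. By Step 2, the points in question lie in $\{|\nabla\pi|\le C\rho\}$. By (F4), this set is a union of $C$ Lipschitz images of $Q$. On each image, $\pi$ varies by at most $C\rho$. This proves Step 3.

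By Steps 1 and 3, for every $j$ the projection of $\mathcal S$ is covered by

$$C_0\left(C\theta^{-k\beta\gamma/m}\right)^j\rho_j^{-k/m}$$

intervals of length $\rho_j$, where $C_0$ does not depend on $j$. Therefore

$$\dim T(\Sigma)\le\frac{k(\beta\gamma+1)}m+\frac{\log C}{\log(1/\theta)}.$$

Let $\theta\to0$, and then $\gamma\downarrow1-p$, so that $\beta\gamma\to2$. This proves the estimate. For the last statement take $m=3d+4$. ∎

**Remark 5.1** The proof does not require a classification of the singular blow-ups, or their uniqueness. It uses only that the rescaled solution changes slowly, as in (5.6), and that (2.5) fails at singular points. The restriction on $p$ comes from the finite differentiability in Lemma 5.1.

## 6 Error bounds

We return to the solution $u$ of (1.1). For $\lambda\notin\Lambda$, a bound for the error in the values gives a bound for the error in the free boundary. The argument is the classical one of Brezzi and Caffarelli [6] and Nochetto [16]. Theorems 4.1 and 5.1 supply its hypothesis.

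**Theorem 6.1** *Let $\lambda\notin\Lambda$, and suppose that the dead core is not empty. There are $C,\delta_0>0$, depending on $\Omega,g,p,\lambda$, with the following property. If $w\in C(\overline\Omega)$ and $\|w-u\|_\infty\le\delta$, where $0<\delta\le\delta_0$, then $\Omega_0^\delta=\{w\le\delta\}$ contains $\Omega_0$, and*

$$d_H(\Omega_0^\delta,\Omega_0)+d_H(\partial\Omega_0^\delta,\Gamma)\le C\delta^{(1-p)/2},$$

*where $d_H$ is the Hausdorff distance. The condition $\lambda\notin\Lambda$ holds on an open set of full measure if $d\le3$ or $p>1-1/(3d+5)$.*

**Proof:** By (F3) and compactness, $\Gamma$ has a tubular neighbourhood, and $u\ge c\operatorname{dist}(\cdot,\Omega_0)^\beta$ in $\overline\Omega$. We have

$$\Omega_0\subset\Omega_0^\delta\subset\{u\le2\delta\}.$$

So $\Omega_0^\delta$ lies within $C\delta^{1/\beta}$ of $\Omega_0$. Its boundary does not meet the interior of $\Omega_0$, and hence lies within $C\delta^{1/\beta}$ of $\Gamma$.

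Conversely, let $x\in\Gamma$. At distance $C\delta^{1/\beta}$ from $x$ along the outer normal we have $u>2\delta$, and thus $w>\delta$. The normal segment therefore meets $\partial\Omega_0^\delta$. Since $1/\beta=(1-p)/2$, the estimate follows. The last statement follows from Theorems 4.1 and 5.1. ∎

**Remark 6.1** In Example 1.1, let $w$ interpolate a computed solution $x\ge0$ of the complementarity problem, where $M$ is an H-matrix with positive diagonal part $D$ and comparison matrix $\tilde M$. One can take for $\delta$ a bound for the discretization error plus the computable quantity

$$\|\tilde M^{-1}\max(D,I)\,|\min(x,F(x))|\,\|_\infty$$

from [1, Remark 3.1]. Theorem 6.1 then applies for every $p\in(0,1)$ and every $\lambda$ with a nonempty dead core, outside a closed set of dimension zero. Our proof does not provide a computable value of $C$.

**Remark 6.2** Two questions remain open here. The first is whether $\Lambda$ is discrete when $d=2$. The second is whether $\Lambda$ is a null set for all $p\in(0,1)$ when $d\ge4$.
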